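# Dynamic Scheduling with Self-Learned Predictions: a Tight Logarithmic Ratio in the Number of Job Types

Claude

*Autonomous unpublished manuscript*

## Abstract

When $N$ jobs of unknown sizes arrive over time on one preemptive machine, the best competitive ratio for total flow time is $\Theta(\log N)$. We show that, against policies that know the size distributions, learning replaces the number of jobs by the number of job types.

Each job has one of $K$ visible types. Sizes are independent, and each type has its own unknown distribution, which is arbitrary apart from having a finite mean. Release dates and types are arbitrary but fixed in advance. We give a randomized algorithm that is told only $K$ and a positive lower bound, however small, on the median sizes. Its expected flow time is $O(\log 2K)$ times that of any non-anticipative policy that knows all distributions and release dates. There is no additive term and no speed augmentation, and the ratio does not depend on $N$, the load or the distributions.

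A matching lower bound holds already for exponential sizes. Algorithms that ignore types lose $\Omega(\log N)$ with only two types.

## 1 Introduction

Competitive analysis compares an online algorithm with a better informed rival. Consider a server that has spent one second on a request when another request arrives. It should carry on if requests of the first kind rarely last much more than a second. It should switch if those that last a second tend to last a minute. A server that knows the size distributions can tell which case it is in. We ask how much is lost by one that has to find out.

Richard, Sentenac, Odic, Molina and Perchet [18] proposed that a scheduler should build such predictions itself, from the jobs it runs. In their model, jobs have $K$ known types, sizes are exponential with an unknown mean per type, and all jobs are present at time $0$. Their explore-then-commit algorithms asymptotically match Follow-The-Perfect-Prediction (FTPP), the policy that knows the means. In this static model, however, Round Robin is already within a factor $2$ of the optimum [16], so learning can gain at most that factor.

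More is at stake when jobs arrive over time and the cost is the total time they spend in the system. Without information on sizes, the optimal ratio is then $\Theta(\log N)$ [16, 3]. Early mistakes also need not fade, since a stream of short jobs that saturates the machine can preserve a backlog indefinitely. With general distributions, the mistakes never stop either: every job of record size enters a part of the distribution that has not been seen.

We measure the price of learning by

$$
\mathrm{CR}_K(\mathrm{ALG})=\sup\frac{\mathbb E[C_{\mathrm{ALG}}]}{\mathbb E[C_{\mathrm{REF}}]}.
$$

Here $C$ is the total flow time. The supremum is over all instances with at most $K$ types and all *informed* policies REF, which know the distributions and the release dates but not the realized sizes.

**Contributions:** We determine this price up to a constant factor. The model has independent sizes with finite means, arrivals fixed in advance, and a known positive lower bound on the median sizes (Section 3).

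Our main result is that the algorithm Scout-MLF, given $K$, has $\mathrm{CR}_K=O(\log 2K)$ (Theorem 2). For any fixed number of types, starting with no data therefore costs a constant factor on every instance. To our knowledge, no $o(\log N)$ bound has been published for this setting.

We also show that every algorithm has $\mathrm{CR}_K=\Omega(\log K)$, and that ignoring types costs $\Omega(\log N)$ even with two exponential types (Proposition 1). The gain from learning, which is at most $2$ in the static model, is thus unbounded in the dynamic one.

Three ingredients remove the dependence on $N$:

- A learner that explores with a few randomly chosen jobs, and errs mostly among the largest jobs seen so far.
- A randomized change to multilevel feedback that keeps nearly finished jobs from piling up, with no assumption on sizes.
- A change of measure showing that an old learning error can keep hurting the algorithm only if informed policies are also likely to have a long queue.

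## 2 Related work

**Clairvoyant and non-clairvoyant scheduling.** With known sizes, running the job with the shortest remaining time is optimal [19]. With unknown sizes, Motwani, Phillips and Torng [16] proved an $\Omega(\log N)$ lower bound for randomized algorithms. Kalyanasundaram and Pruhs [10] introduced randomized multilevel feedback, and Becchetti and Leonardi [3] proved that it attains this bound. From [10, 3] we take the exponential law of the random thresholds and the idea of varying one job's threshold in the analysis.

Constant ratios are possible with a faster machine [9], or when each job reveals its size before it ends [7]. Other forms of gradual revelation are studied in [8, 12].

**Stochastic scheduling.** With known distributions and release dates, Megow and Vredeveld [13] obtain a factor $2$ for the sum of completion times. That objective includes the release dates, so it gives no ratio for flow time. A smoothed analysis of multilevel feedback is given in [5].

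Learning exponential service rates under stationary arrivals is studied in [11]. For general distributions, Ramakrishna, Harlev and Scully [17] and Gast, Gaujal and Obrecht [6] build nearly optimal M/G/1 policies from a given set of samples. Moseley et al. [15] handle approximate distributions without arrivals. These guarantees approach the optimum, whereas ours lose a factor. In exchange, we need neither prior data nor stationary arrivals.

**Learning-augmented scheduling algorithms.** Azar, Leonardi and Touitou [1, 2] bound flow time when every job comes with an estimate of its size. Departing from strict priority to limit the number of partly processed jobs goes back to [4], and our alternation by parity is inspired by [2]. The model of self-learned types comes from [18] and its later version [14], both static and exponential.

## 3 Setting and Notations

Jobs $j=1,\dots,N$ have release dates $0\le r_1\le\dots\le r_N$ and types $k_j\in[K]$. These are fixed in advance and revealed at release. The sizes $P_j>0$ are independent. Those of type $k$ have survival function $S_k(x)=\mathbb P(P_j>x)$ and finite mean $\lambda_k$.

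The machine has unit speed and preemption is free. The *age* of a job is the service it has received, and the job finishes when its age reaches $P_j$. If $Q(t)$ is the number of released unfinished jobs, the total flow time is $C=\int_0^\infty Q(t)\,dt$. A policy may use its past observations and private randomness. It observes a size only when the job finishes.

A learning algorithm knows $K$ and a *quantum* $\Delta>0$ such that $\mathbb P(P_j\ge\Delta)\ge1/2$ for every job. No bound depends on $\Delta$, so it may be arbitrarily small. We rescale time so that $\Delta=1$.

Let $W=\sum_jP_j$, so that $C\ge W$ for every policy. Let $I(t)$ be the indicator that a machine which never idles voluntarily is busy at time $t$. Then $\int I(t)\,dt=W$. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$.

**Fact 1.** Fix a policy, its random bits, a time $t\ge r_j$, and all sizes except $P_j$. Let $\beta_j$ be the age of $j$ at time $t$ in the run where $j$ never finishes. Then $j$ is unfinished at $t$ if and only if $P_j>\beta_j$, and in that case the two runs agree up to $t$.

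Indeed, the runs are indistinguishable until $j$ finishes.

## 4 Scheduling with and without knowledge of the distributions

### 4.1 Informed policies: the benchmark

The lower bound of [16] draws sizes from a known law. No amount of learning can therefore give a ratio $o(\log N)$ against the clairvoyant optimum. As in [18], we compare with what perfect knowledge of the distributions allows.

Informed policies include FTPP and the Gittins index policy. When each type has a deterministic size, they include the clairvoyant optimum. We never need to identify the best one.

### 4.2 Lower bound: types cannot be ignored

**Proposition 1.** *The following hold for randomized algorithms, even when all sizes are exponential.*

*(i) Every learning algorithm has $\mathrm{CR}_K=\Omega(\log K)$.*

*(ii) Every algorithm that ignores types loses a factor $\Omega(\log N)$ against an informed policy, on some instance with two types and at most $N$ jobs.*

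*Proof sketch (full proof in Appendix A).* As in [16], a batch of jobs is followed by a long stream. A few jobs of the batch have a logarithmically larger mean. An informed policy keeps its backlog in those jobs. An algorithm that cannot identify enough of them must keep the same backlog in many more jobs.

## 5 Learning Algorithm

Scout-MLF uses the parameters

$$
m=2K,\qquad L=8\lceil\log_2m\rceil,\qquad g_i=2^{i-L}.
$$

### 5.1 Multilevel feedback with tolls

Each job $j$ receives thresholds $0=T_{j,-1}<T_{j,0}<T_{j,1}<\cdots$. An unfinished job is at *level* $i$ when its age lies in $[T_{j,i-1},T_{j,i})$. It is *fresh* if its age equals $T_{j,i-1}$, and *started* otherwise. The *head* of a level is its job of smallest index. The *rank* of a nonempty level is one plus the number of nonempty levels above it.

The machine runs the head of the lowest nonempty level, with one exception.

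> **Toll rule.** Suppose that level $i$ becomes nonempty, its rank is odd, and the head $q$ of the next higher nonempty level is started. Draw a length uniformly in $[g_i/2,g_i]$. That much of the time going to level $i$ is first given to $q$. The toll ends early if $q$ leaves its level.

Completions and changes of level are processed before simultaneous releases. Only heads are served, so jobs pass through each level in index order.

### 5.2 Learning the thresholds with scouts

Each type is treated separately. Its first job forms epoch $0$, the next two form epoch $1$, and in general epoch $e$ has $2^e$ jobs.

All jobs of an epoch follow the same *plan*. A plan partitions the ages $(1,\infty)$ into consecutive *cells*. Each cell is labelled *stop* or *skip* and has a *rate* in $(0,1]$. A cell preceded by $i$ stop cells has level $i$ and length $2^i$. A *new* cell is a stop cell of rate $1$. The plan of epoch $0$ consists of new cells.

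Job $j$ draws $\xi_j$ uniformly in $(0,1)$ and sets $w_j=\xi_j^{-1/2}$. It also draws independent variables $U_{j,i}$ with density proportional to $2^u$ on $[L+1,2L]$. Let $\theta_i$ be the left end of the stop cell of level $i$. Job $j$ is a *scout* at level $i$ if $\xi_j$ is at most the rate of that cell. Its threshold is

$$
T_{j,i}=\begin{cases}\theta_i+U_{j,i}\,w_j\,2^i&\text{if $j$ is a scout at level $i$,}\\ \theta_i&\text{otherwise.}\end{cases}
$$

An ordinary job thus keeps its priority through skip cells, where it is likely to finish. It loses priority at a stop cell, where it has a fair chance of lasting. Scouts go further and test the stop cell.

**Algorithm 1** Plan of epoch $e+1$

1. **Input:** the plan and the jobs of epoch $e$.
2. **For** each cell $(x,x+2^i]$, from left to right, do steps 3 to 7.
3. Let $\hat y$ be the number of jobs with $P_j>x$. The *sample* consists of those among them whose $\xi_j$ is at most the rate of the cell.
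4. **If** $\hat y\le m$ or the sample is empty, replace this cell and all later ones by new cells, and **return**.
5. Let $\hat\sigma$ be the fraction of the sample with $P_j>x+2^i$, and let $\eta=\hat y^{-1/20}/32$.
6. Mark the cell as *tested* and set its rate to $(m/\hat y)^{3/4}$.
7. **If** it is a stop with $\hat\sigma<\frac1{16}+\eta$, or a skip with $\hat\sigma>\frac18-\eta$, switch its label, replace all later cells by new cells, and **return**.

The algorithm is online. When job $j$ is first served at level $i$, all earlier jobs have finished or moved above that level. They have then supplied all the data needed to compute the plan of $j$ up to its stop cell of level $i$.

Rates never decrease along a plan, so a scout remains a scout at higher levels. Every possible value of $T_{j,i+1}$ therefore exceeds every possible value of $T_{j,i}$ by at least $2^i$, and by at least $3\cdot2^i$ if $j$ is a scout at level $i$. Plans depend only on the sizes and the $\xi_j$ of earlier epochs.

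### 5.3 Competitive ratio of Scout-MLF

**Theorem 2.** *Fix any release dates and any assignment of at most $K$ types. Let the sizes be independent, identically distributed within each type, with finite means and $\mathbb P(P_j\ge\Delta)\ge1/2$. Then Scout-MLF, given $K$ and $\Delta$, satisfies*

$$
\mathbb E[C_{\text{Scout-MLF}}]\le c\,\log(2K)\,\mathbb E[C_{\mathrm{REF}}]
$$

*for every informed policy REF, where $c$ is an absolute constant.*

*Proof sketch (full proof in Appendices B to D).* Appendix B bounds the expected queue at time $t$ by $O(L)$ times that of REF, plus the probability of being busy and a weighted count of the learning errors that still matter.

Appendix C shows that each epoch makes few errors. This alone would not remove $N$, because the number of epochs is unbounded.

Appendix D handles old errors. An error still matters after $d$ epochs only if the machine has been nearly saturated ever since by work of about its scale. Making $2^{d/20}$ recent jobs longer changes probabilities by only a constant factor, and it creates a backlog that REF cannot avoid. The cost of REF therefore pays for the error, with a factor to spare that is exponential in $d$.

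## Conclusion

For independent sizes and arrivals fixed in advance, the price of learning $K\ge2$ arbitrary finite-mean distributions while minimizing flow time is $\Theta(\log K)$, given a lower bound on the medians. The constant in Theorem 2 is large, and we have neither optimized it nor run experiments. The proof does not cover arrivals that react to the schedule. It would be interesting to replace types by features, as suggested in [18], and to allow several machines.

## A Lower bound: Proof of Proposition 1

In this appendix all means are at least $1$ and the quantum is $1/2$. For large $n$, set

$$
G=n^{3/4},\quad \tau=\lceil n^{4/3}\rceil,\quad \mu=\tfrac12\ln(n^{1/4}/4),\quad \pi=\frac{2G}{n\mu},\quad t_0=n(1-\pi)+G .
$$

Release $n$ exponential jobs at time $0$. Each is independently *heavy* (mean $\mu$) with probability $\pi$, and *light* (mean $1$) otherwise. Release one more light job at each of the times $t_0+1,\dots,t_0+\tau$.

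For (i), every initial job has its own type and the later jobs share one, so $K=n+1$. For (ii), the two types are heavy and light. In both cases the algorithm is not told which initial jobs are heavy. Expectations include this random choice.

*Cost of the algorithm.* Fix $t\in[t_0,t_0+\tau]$. The expected unfinished work is at least $G-1$. By memorylessness, it is at most $\mathbb E[Q(t)]$ plus $\mu$ times the expected number of unfinished heavy jobs.

Condition as in Fact 1 for an initial job $j$. It is heavy and unfinished with probability $\pi e^{-\beta_j/\mu}$. If $\beta_j>2\mu$, this is at most $\pi e^{-2}$. Otherwise $j$ is unfinished with probability at least $e^{-2\mu}/2=\pi\mu$. Summing over $j$ gives

$$
G-1\le2\,\mathbb E[Q(t)]+2Ge^{-2}.
$$

Hence $\mathbb E[C_{\mathrm{ALG}}]\ge\tau G/3$ for large $n$.

*Cost of an informed policy.* Give priority to light jobs. The unfinished light work at $t$ is the largest excess, over $s\le t$, of the light work released in $[s,t]$ over $t-s$. By Doob's inequality, its $L^2$ norm is $O(\sqrt\tau)$ for $t\in[t_0,t_0+\tau]$. The same argument bounds the $L^2$ norm of all unfinished work by $O(G)$. So on this interval the expected queue is $O(\sqrt\tau+G/\mu)=O(G/\mu)$.

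The cost before $t_0$ is $O(n^2)$. After $t_0+\tau$, the expected queue is at most the expected unfinished work, which integrates to $O(G^2)$. The total is $O(\tau G/\mu)$.

Some choice of the heavy jobs therefore gives a ratio $\Omega(\mu)=\Omega(\log n)$. ∎

## B The queue of Scout-MLF

### B.1 Tolls perturb the schedule very little

An *$i$-period* is a maximal time interval during which some level $\le i$ is nonempty. If these levels empty at the moment of a release, a new period begins.

A job starts only when all lower levels are empty and its own level owes no toll. Tolls created afterwards by lower levels go to its level or below. Hence:

> **(F)** While a job is started, no higher level is served and the rank of its level is constant. No job starts above level $i$ during an $i$-period.

**Lemma 1.** *During an $i$-period, the levels above $i$ receive at most $2g_i$ units of service. If at time $t$ level $i+1$ has odd rank and a started head, they have received none in the current $i$-period.*

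*Proof.* Such service comes from tolls. A toll payable above $i$ is created by the highest nonempty level $\le i$, when that level becomes nonempty. As long as this highest level does not decrease, each level creates at most one such toll. Their total is at most $\sum_{l\le i}g_l<2g_i$.

Within the period, the highest level can decrease only by being emptied by a toll, which requires its rank to be even. From then on, the lowest nonempty level above $i$ has odd rank or a fresh head. No further toll goes above $i$.

For the second claim, (F) shows that the head of level $i+1$ started before the period and that its rank has been odd throughout. No toll goes to it or above it. ∎

The *shadow schedule* has the same sizes and thresholds but no tolls. Its quantities carry a bar. Let $Y_j^i=\min(P_j,T_{j,i})$, and let $A_i(t)$ be the service given to jobs at levels $\le i$ up to time $t$. The shadow gives these levels absolute priority, so

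$$
\bar A_i(t)=\min_{0\le s\le t}\Big(\sum_{r_j<s}Y_j^i+t-s\Big),\tag{1}
$$

and no schedule exceeds this value. Take for $s$ the start of the current $i$-period, or $s=t$ if there is none. Lemma 1 gives

$$
\bar A_i(t)-2g_i\le A_i(t)\le\bar A_i(t).\tag{2}
$$

Both schedules process the work of each level in index order. Therefore:

> **(S)** The service that a job has received at level $i$ differs by at most $2g_i$ between the two schedules.

### B.2 Errors and comparison with REF

Realize the sizes with independent uniform variables $V_j$, so that $P_j>x$ if and only if $V_j<S_{k_j}(x)$. We drop the type from $S$ when it is clear.

The *survival ratio* of a cell $(x,x+2^i]$ is $\sigma=S(x+2^i)/S(x)$. A tested cell is *wrong* if it is a stop with $\sigma<1/16$ or a skip with $\sigma>1/8$.

A scout $j$ is *short* at level $i$ if $0<P_j-T_{j,i}<2^i$. It is *unlucky* there if, in addition, $P_j-T_{j,i}<8g_i$ or $T_{j,i}$ is within $2^{i+1}$ of its smallest possible value.

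Given the plan, $P_j$ and $\xi_j$, job $j$ can be short at only one level. The density of $U_{j,i}$ is at most $1$, and at most $8\cdot2^{-L}$ on $[L+1,L+3]$. Hence

$$
\mathbb P(j\text{ is unlucky}\mid\text{plan},V_j,\xi_j)\lesssim2^{-L}\sqrt{\xi_j}.\tag{3}
$$

An *error* is a pair formed by a job $j$ and a cell of its plan, of one of three kinds:

- the cell is a wrong skip and $P_j$ exceeds its right end;
- the cell is a wrong stop and $P_j$ exceeds its left end;
- the cell is the stop of a level at which $j$ is an unlucky scout.

The level of an error is that of its cell.

Fix a time $t$. A pair $(i,s)$ with $s\le t$ is a *tight window* if

$$
\sum_{s\le r_j\le t}Y_j^i\ge t-s-2^i .
$$

The window *contains* the jobs released in $[s,t]$. By Lemma 1, the start of the current $i$-period of either schedule gives a tight window.

The *weight* of an error of level $i'$ is the largest value of $2^{i'-i}$ over tight windows $(i,s)$ that contain its job and have $i\ge i'$. The weight is $0$ if there is no such window or if $I(t)=0$. Let $\Xi=\Xi(t)$ be the total weight of all errors.

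Let $O$ be the set of released jobs that REF has not finished at $t$, and let $b_j$ denote ages under REF. Define

$$
\varphi_j=Lw_j+\log_2\frac{S(b_j)}{V_j},\qquad\Phi=\sum_{j\in O}\varphi_j,\qquad\Psi=3\Phi+\Xi .
$$

By Fact 1, $V_j/S(b_j)$ is uniform given $j\in O$. Moreover $w_j$ is independent of REF and has mean $2$. So

$$
\int_0^\infty\mathbb E[\Phi(t)]\,dt\le(2L+2)\,\mathbb E[C_{\mathrm{REF}}].\tag{4}
$$

**Lemma 2.** *Let $0\le b<P_j$, and let $E_j^i$ be the total length of the cells in the errors of $j$ of level at most $i$. Then*

$$
Y_j^i-b\le3\cdot2^i\Big(Lw_j+\log_2\frac{S(b)}{V_j}\Big)+E_j^i .
$$

*Proof.* The part of $(0,T_{j,i}]$ outside the skip cells of level $\le i$ has length at most $(1+2Lw_j)2^i$. Among those skip cells that meet $(b,Y_j^i]$, all but two have both ends in $[b,P_j)$. The wrong ones are counted in $E_j^i$. Each of the others divides $S$ by at least $8$, and $S$ stays above $V_j$ before $P_j$. There are therefore at most $\log_8(S(b)/V_j)$ of them. ∎

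If job $j$ is at level $i$ in the shadow at time $t$, with remaining size $\bar\rho_j$, its *credit* is $\kappa_j=\min(1,\bar\rho_j/2^i)$. Other jobs have credit $0$.

**Lemma 3.** *For $j\in O$ there are numbers $X_j\ge L$ and levels $c_j\le\infty$, not depending on the tolls, with $\sum_{j\in O}X_j\le\Psi$ and the following properties.*

*(i) $\sum_j\kappa_j\le3\Psi$.*

*(ii) Suppose that level $i+1$ of Scout-MLF has odd rank and a started head. Then every job $q\notin O$ at a level $\le i$ of Scout-MLF has remaining size at most $2\sum_{j\in O:\,c_j\le i}X_j2^{c_j}$.*

*Proof.* Let $J_i$ be the set of jobs released so far in the current $i$-period of the shadow, or $\emptyset$ if there is no such period. Let $c_j$ be the least $i$ with $j\in J_i$. Let $X_j$ be $3\varphi_j$ plus the weights of the errors of $j$.

If $c_j<\infty$, the shadow age $\bar a_j$ is at most $Y_j^{c_j}$, and a tight window of level $c_j$ contains $j$. Lemma 2 then gives $\bar a_j-b_j\le X_j2^{c_j}$.

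The shadow has spent its whole $i$-period on $J_i$, so $\sum_{J_i}b_j\le\sum_{J_i}\bar a_j$. As $b_j=P_j$ on $J_i\setminus O$,

$$
\sum_{j\in J_i\setminus O}(P_j-\bar a_j)\le\sum_{j\in J_i\cap O}(\bar a_j-b_j)\le\sum_{j\in O:\,c_j\le i}X_j2^{c_j}.\tag{5}
$$

All jobs at level $i$ of the shadow belong to $J_i$. Dividing by $2^i$ and summing over $i$ gives $\sum_j\kappa_j\le|O|+2\Psi\le3\Psi$.

For (ii), Lemma 1 gives $A_i=\bar A_i$ from the start of the current $i$-period up to $t$. The two schedules thus have the same current $i$-period, and the first inequality of (5) also holds for the actual ages $a_j$.

By (S), job $j$ has not been served above level $c_j+1$, and

$$
a_j\le\bar a_j+\sum_{l\le c_j+1}2g_l\le\bar a_j+2^{c_j}.
$$

Hence $a_j-b_j\le2X_j2^{c_j}$, which proves (ii). ∎

### B.3 Fresh jobs

**Lemma 4.** *The expected number of fresh jobs at time $t$ is $\lesssim\mathbb E[\Psi]$.*

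*Proof.* Call a fresh job at level $l$ *long* if $Y_j^l-Y_j^{l-1}\ge2^{l-1}$. By (S), a long job has credit at least $1/4$. Lemma 3 bounds the number of long jobs by $12\Psi$. We go through the possible kinds of fresh job.

*Jobs at level $0$, and non-scouts waiting at a stop cell that is not wrong.* By Fact 1, such a job is long with conditional probability at least $1/16$.

*Non-scouts waiting at a wrong stop cell, and unlucky scouts.* If such a job is at level $i+1$, it has an error of level $i$ and was released in the current $(i+1)$-period. That error has weight at least $1/2$. There are at most $2\Xi$ such jobs.

*Scouts that are not short.* These are long.

*Short scouts that are not unlucky.* Fix $j$, all sizes and all $\xi$. Let $i$ be the only level at which $j$ can be short, and fix every $U$ except $U_{j,i}$. This fixes all other thresholds.

Write $\rho=P_j-T_{j,i}$. We may assume that $j$ can be short without being unlucky. Then $[2^i,2^{i+1}]$ lies in the support of $\rho$. On the part of this support in $(0,2^{i+1}]$, the density of $\rho$ varies by a factor at most $4$, and $i+1$ is the last level of $j$.

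For such $\rho$, consider the shadow backlog of level $i+1$ up to and including $j$:

$$
Z(\rho)=\sum_{j'\le j}(Y_{j'}^{i+1}-Y_{j'}^i)-\bar A_{i+1}(t)+\bar A_i(t).
$$

The work that $j$ has left at that level in the shadow is $\min(\rho,Z(\rho))^+$. Increasing $\rho$ by $\delta$ adds $\delta$ to the sum and leaves $\bar A_{i+1}$ unchanged. By (1), it lowers $\bar A_i$ by at most $\delta$. So $Z$ is nondecreasing. Put $z=Z(2^i)^+$.

Suppose $j$ is fresh at level $i+1$, short and not unlucky. Then $\rho\ge4g_{i+1}$, and (S) gives $Z(\rho)\ge\rho/2$. Thus $\rho\le\min(2^i,2z)$, an event of probability at most

$$
4\min(1,2z/2^i)\;\mathbb P(2^i\le\rho\le2^{i+1}).
$$

On the other hand, whenever $2^i\le\rho\le2^{i+1}$ we have $\kappa_j\ge\frac12\min(1,z/2^i)$. The probability above is therefore at most $16\,\mathbb E[\kappa_j]$. Sum over $j$ and apply Lemma 3(i). ∎

### B.4 Started jobs

**Lemma 5.** *The queue of Scout-MLF satisfies $\mathbb E[Q(t)]\lesssim\mathbb E[\Psi(t)]+\mathbb E[I(t)]$.*

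*Proof.* Each nonempty level holds at most one started job. Group the nonempty levels into triples of ranks $(1,2,3),(3,4,5),\dots$. Lemma 4 accounts for the triples that contain a fresh head. It remains to count those whose three heads are started.

Consider such a triple, with levels $a>c>i$, and let $q$ be the head of level $c$. At most $|O|$ triples have $q\in O$. At most $|O|$ triples have some $c_j$ in $[i,a)$. For any other triple, Lemma 3(ii) at level $a-1$ bounds the remaining size of $q$ by

$$
x_i=2\sum_{j\in O:\,c_j<i}X_j2^{c_j}.
$$

Call level $i$ *bad* in this last case. Condition on everything except the tolls, which fixes $x_i$. We claim that

$$
\mathbb P(i\text{ is bad})\le18\,x_i/g_i.\tag{6}
$$

*The last service of $q$ was a full toll of level $i$.* Let $s$ be the start of the current $i$-period. By (F), $q$ started before $s$ and its rank has been even since.

The levels strictly between $i$ and $c$ were empty throughout $[s,t]$. Otherwise the highest of them would have odd rank, would never be served in the period, and would still be nonempty at $t$.

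So when level $i$ last became nonempty, it created a toll payable to $q$. That toll has been paid in full, because the head of level $i$ is now started and $q$ is still at level $c$. Job $q$ has not been served since.

*Few tolls are candidates.* Let $s^*$ be the earliest time with

$$
t-s^*-\big(\bar A_i(t)-\bar A_i(s^*)\big)\le2g_i.
$$

It does not depend on the tolls. Since $\bar A_i(s)=A_i(s)$, Lemma 1 gives $s\ge s^*$. By (2), Scout-MLF spends at most $4g_i$ of $[s^*,t]$ outside levels $\le i$.

Call a toll of level $i$ a *candidate* if it is created in $[s^*,t]$ and its recipient then needs more than $g_i/2$ to leave its level. The toll found above is a candidate. Every candidate but the last is over by time $t$ and has lasted at least $g_i/2$, so there are at most $9$ candidates.

Whether a toll is a candidate is decided before its length is drawn. Its recipient gets no other service while it is pending. Each candidate therefore leaves a remaining size in $(0,x_i]$ after full payment with conditional probability at most $2x_i/g_i$. This proves (6).

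The conditional expected number of bad levels is thus at most

$$
\sum_{j\in O}\sum_{i>c_j}\min\big(1,36X_j2^{L+c_j-i}\big)\lesssim\sum_{j\in O}(L+\log_2X_j)\lesssim\Psi .\qquad∎
$$

## C Each epoch makes few errors

Fix a type, and complete its last epoch with jobs that are never released. In this appendix, $\mathbb E'$ denotes either the plain expectation or the expectation given any single $V_j$.

For epoch $e$, put $n=2^e$, and let $M(v,p)$ count its jobs with $nV_j<v$ and $\xi_j\le p$. Let $y_0$ be a large absolute constant. Define $D_e$ as the smallest integer $D\ge y_0$ such that at most one job of the epoch has $nV_j<2^{-D}$ and

$$
|M(v,p)-pv|\le p\,y^{9/10}\quad\text{whenever }D\le y\le n,\ \ 0\le v\le y,\ \ y^{-3/4}\le p\le1.\tag{7}
$$

In particular, $M(v,1)\le2\max(v,D_e)$. Set $D_e=y_0$ for $e<0$, and $D_e^*=4\max(D_e,D_{e-1},D_{e-2})$.

**Lemma 6.** $\mathbb E'[D_e^{12}]\lesssim1$.

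*Proof.* Restrict $y$ to a unit interval. Round $v$ up and down to integers, and $p$ to multiples of $1/\lceil y\rceil$. This leaves $O(y^2)$ pairs and changes $pv$ by $O(1)$. Fixing one $V_j$ changes each count by at most $1$. Both changes are negligible against $py^{9/10}\ge y^{3/20}$.

By Bernstein's inequality and the monotonicity of $M$, (7) fails on this interval with probability $O(y^2e^{-cy^{1/20}})$ for some $c>0$. The first condition fails at $D$ with probability at most $2^{-D}$. Summing these tails proves the lemma. ∎

**Lemma 7.** *The number $B_e$ of errors of the jobs of epoch $e$ satisfies $\mathbb E'[B_e^4]\lesssim K^{-4}$. The probability that one of these errors is at a cell whose left end $x$ has $S(x)>1/2$ is $\lesssim(m/2^e)^{1/8}$.*

*Proof.* The *depth* in epoch $e$ of a cell with left end $x$ is $y=2^eS(x)$. It doubles at each epoch.

*Step 1: deep cells are estimated accurately.* Let $y\ge\max(D_e,2D_{e-1})$. If the cell is new, its rate is $1$. If it is tested, its count in epoch $e-1$ was between $y/4$ and $y$, so its rate lies in $[y^{-3/4},(4m/y)^{3/4}]$. In both cases (7) shows that the sample is nonempty and that

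$$
|\hat y-y|\le y^{9/10},\qquad|\hat\sigma-\sigma|\le3y^{-1/10}\le\eta .\tag{8}
$$

Since $\eta\le1/32$, every cell tested by Algorithm 1 ends up satisfying

$$
\hat\sigma\ge\tfrac1{16}+\eta\ \text{ if it is a stop},\qquad\hat\sigma\le\tfrac18-\eta\ \text{ if it is a skip}.\tag{9}
$$

So a cell whose last test satisfied (8) is not wrong. Every wrong cell in the plan of epoch $e$ therefore has depth less than $4\max(D_{e-1},D_{e-2})$.

*Step 2: new cells are shallow.* Let $F_e$ be the depth of the first new cell in the plan of epoch $e$. Then $F_0\le1$, and we claim that

$$
F_{e+1}\le\max(F_e/4,\ 4m,\ 2D_e^*).\tag{10}
$$

Let $y$ be the depth of the cell at which Algorithm 1 returns. We have $F_{e+1}\le2y$, so assume $y>\max(2m,D_e^*)$. By (8), the return is then caused by a switch of label.

Suppose the cell was already tested. Then (8) held in both epochs $e-1$ and $e$. Between them, $\hat\sigma$ moved by at most $7y^{-1/10}$, while $\eta$ decreased by at least $cy^{-1/20}$ for an absolute $c>0$. For $y_0$ large, (9) still holds, and there is no switch.

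The cell is therefore new, so $y\le F_e$, and it becomes a skip. By (8) and (9), $\sigma\le1/8$. Hence $F_{e+1}=2y\sigma\le F_e/4$, which proves (10).

Let $H=\max(F_e,D_{e-1}^*,4m)$, which is determined by the earlier epochs. By (10) and Lemma 6, $\mathbb E'[H^4]\lesssim m^4$. Every cell of depth $y>H$ is tested, is not wrong, and has rate at most $(4m/y)^{3/4}$.

*Step 3: errors at wrong cells.* Suppose the plan of epoch $e$ has a wrong cell. The first one has depth less than $D_e^*$. Its left end is exceeded by at most $2D_e^*$ jobs of epoch $e$ and at most $D_e^*$ jobs of epoch $e-1$. As it is tested, $D_e^*>m$.

Every skip cell contains the size of a job of epoch $e-1$, so there are at most $D_e^*$ wrong skips. Every tested cell has depth above $2^{-D_{e-1}}$, and every wrong stop divides the depth by more than $16$. So there are also at most $D_e^*$ wrong stops.

These errors thus number at most $4(D_e^*)^2\,\mathbb 1\{D_e^*>m\}$. By Lemma 6, the fourth moment of this quantity is $\lesssim m^{-4}$.

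*Step 4: unlucky scouts.* Given the earlier epochs, the jobs of epoch $e$ are unlucky independently. A job with $nV_j=v$ reaches only cells of depth above $v$, whose rates are at most $\min(1,H/v)^{3/4}$. Integrating (3) over $\xi_j$, the job is unlucky with probability $\lesssim2^{-L}\min(1,H/v)^{9/8}$.

The number of unlucky jobs therefore has conditional mean $\nu\lesssim2^{-L}H$, also when one $V_j$ is fixed. Its conditional fourth moment is $\lesssim\nu+\nu^4$. As $2^L\ge m^8$, the first claim follows.

For the second claim, the cells concerned have depth above $n/2$. We have $\mathbb P(H>n/2)\lesssim\min(1,m/n)$. If $H\le n/2$, none of these cells is wrong, and the expected number of unlucky scouts at them is $\lesssim n2^{-L}(m/n)^{9/8}\le(m/n)^{1/8}$. ∎

## D Old errors: Proof of Theorem 2

### D.1 A lasting error implies a long queue for REF

Fix $t$ and a type $k$ with at least one job released by $t$. Let $e=e_k(t)$ be the epoch of the last such job. For an epoch $f\le e$, write $d=e-f$.

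With $d_0$ a large absolute constant, call epoch $f$ *mature* if all of the following hold:

- $d\ge d_0$;
- all its errors are at cells whose left end $x$ has $S(x)\le1/2$;
- all jobs of epochs $f-1$ and $f$ have $V_j\ge2^{d/2}/2^{e-1}$.

By Lemma 7 and a union bound,

$$
\mathbb P(f\text{ is not mature})\lesssim2^{-d/2}+\min(1,m/2^f)^{1/8}.\tag{11}
$$

Let $\mathcal A_{k,f}$ be the event that epoch $f$ is mature and has an error of weight above $2^{-d/50}$.

**Lemma 8.** $\mathbb P(\mathcal A_{k,f})\lesssim2^{-d/50}\,\mathbb E[\Phi+\Xi+I(t)D_{e-1}]$.

*Proof.* We may assume $d\ge d_0$. Put $n=2^{e-1}$, $R=2^{d/2}\le n/2$ and $r=\lfloor R^{1/10}\rfloor$. Let $\mathcal B$ be the part of $\mathcal A_{k,f}$ on which $\Xi\le2^{d/50}$ and $D_{e-1}\le R$. Since $I(t)=1$ on $\mathcal A_{k,f}$, Markov's inequality reduces the lemma to

$$
\mathbb P(\mathcal B)\lesssim\mathbb P(\Phi\ge2^{d/50}).\tag{12}
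$$

Call a job of type $k$ and epoch $e-1$ *small* if $V_j\ge1/2$, and *large* if $V_j<R/n$. Given an outcome in $\mathcal B$, choose $r$ small jobs uniformly and redraw their $V_j$ uniformly in $(0,R/n)$. Keep all other random variables. Primes refer to the run of REF on the new outcome.

*The new outcome has $\Phi'\ge2^{d/50}$.* In the old outcome, take an error of epoch $f$ with weight above $2^{-d/50}$. Let $(x,x+2^{i'}]$ be its cell and $(i,s)$ a tight window that attains its weight. This window contains all of epoch $e-1$.

Since $S(x)\le1/2$, small jobs have size at most $x$. Some job of epoch $f-1$ or $f$ has size above $x+2^{i'}$. For a wrong stop this follows from (9), and otherwise it is the job of the error. By maturity, every large job also has size above $x+2^{i'}$.

Let $\tilde Y_j$ be the old value of $Y_j^i$, increased by $2^{i'}$ for the $r$ redrawn jobs. Then $\tilde Y_j\le P_j'$ for all $j$. REF gives at most $t-s$ service to the jobs of the window, so tightness yields

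$$
r2^{i'}-2^i\le\sum_{j\in O',\ s\le r_j\le t}(\tilde Y_j-b_j')\le2^i(4\Phi'+\Xi).
$$

The second inequality is Lemma 2, applied in the old outcome with $b=b_j'$, together with $V_j'\le V_j$. Terms with $b_j'\ge P_j$ are at most $2^i$. Here $\Xi$ is the old value.

Hence $4\Phi'\ge r2^{-d/50}-1-2^{d/50}$. As $r\ge2^{d/20}-1$, this is at least $4\cdot2^{d/50}$ when $d_0$ is large.

*The transformation inflates probabilities by at most a constant.* Let the old outcome have $h$ large and $l$ small jobs. These two numbers can be read off the new outcome. Summing over the possible sets of redrawn jobs, the image of $\mathbb P$ restricted to $\mathcal B$ has density with respect to $\mathbb P$ at most

$$
\frac{\binom{h+r}{r}}{\binom lr}\Big(\frac{1/2}{R/n}\Big)^r\le\Big(\frac{h+r}{R}\cdot\frac{n/2}{l-r}\Big)^r .
$$

On $\mathcal B$, (7) gives $h\le R+R^{9/10}$ and $l\ge n/2-(n/2)^{9/10}$. The density is thus at most

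$$
\Big(\frac{1+2R^{-1/10}}{1-2R^{-1/10}}\Big)^{r}\lesssim1.
$$

This proves (12). ∎

### D.2 Summing over epochs and time

**Lemma 9.** $\int_0^\infty\mathbb E[\Xi(t)]\,dt\lesssim\int_0^\infty\mathbb E[\Phi(t)]\,dt+L\,\mathbb E[W]$.

*Proof.* Add the type $k$ as an index to $B$ and $D$. Sums over $f$ run up to $e_k(t)$, and $d=e_k(t)-f$. Weights are at most $1$, so

$$
\Xi\le\sum_{k,f}B_{k,f}\Big(I\,\mathbb 1\{f\text{ not mature}\}+I\,2^{-d/50}+\mathbb 1_{\mathcal A_{k,f}}\Big).
$$

For any $\varepsilon>0$,

$$
B_{k,f}\mathbb 1_{\mathcal A_{k,f}}\le\frac\varepsilon K2^{d/100}\,\mathbb 1_{\mathcal A_{k,f}}+\frac K\varepsilon2^{-d/100}B_{k,f}^2\,I .
$$

Apply Lemma 8. For a small absolute $\varepsilon$, the resulting multiples of $\mathbb E[\Xi]$ add up to at most $\mathbb E[\Xi]/2$. This is finite by Lemma 7 and can be absorbed on the left. We obtain

$$
\mathbb E[\Xi]\lesssim\mathbb E[\Phi]+\frac1K\sum_k\mathbb E[I\,D_{k,e_k(t)-1}]+K\sum_{k,f}\mathbb E[I\,Z_{k,f}(t)],\tag{13}
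$$

where $Z_{k,f}(t)=B_{k,f}^2\big(\mathbb 1\{f\text{ not mature}\}+2^{-d/100}\big)$, and $Z_{k,f}(t)=0$ before epoch $f$ begins.

It remains to separate $I(t)$ from the other factors. Suppose $0\le Z(t)\le Z^*$ are determined by the variables of the type-$k$ jobs in epochs $\le f$, and $\mathbb E[Z^*\mid V_j]\le z$ for each such job. Then

$$
\mathbb E\int I(t)Z(t)\,dt\le\int\mathbb E[I(t)]\,\mathbb E[Z(t)]\,dt+z\,2^{f+1}\lambda_k.\tag{14}
$$

To see this, delete those jobs. The remaining set of busy times is independent of $Z$ and is contained in the original one. The times lost have measure equal to the total size of the deleted jobs, and $\mathbb E[P_jZ^*]\le z\lambda_k$ for each of them.

By Lemma 7, (11) and the Cauchy–Schwarz inequality,

$$
\sum_f\mathbb E[Z_{k,f}(t)]\lesssim K^{-2}\sum_f\Big(2^{-d/100}+\min(1,m/2^f)^{1/16}\Big)\lesssim LK^{-2}.
$$

We may take $Z^*=2B_{k,f}^2$ and $z\lesssim K^{-2}$. Moreover, $\sum_{k,f}2^{f+1}\lambda_k\le4\,\mathbb E[W]$, where the sum is over epochs that contain a released job. By (14), the last term of (13) integrates to $\lesssim L\,\mathbb E[W]$.

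For the middle term, apply (14) to $Z(t)=D_{k,f}\mathbb 1\{e_k(t)=f+1\}$. By Lemma 6, this term integrates to $\lesssim\mathbb E[W]$. ∎

*Proof of Theorem 2.* Integrate Lemma 5 over time, then apply Lemma 9, inequality (4) and $W\le C_{\mathrm{REF}}$:

$$
\mathbb E[C_{\text{Scout-MLF}}]\lesssim\int_0^\infty\mathbb E[\Phi(t)]\,dt+L\,\mathbb E[W]\lesssim L\,\mathbb E[C_{\mathrm{REF}}].
$$

Since $L=8\lceil\log_22K\rceil$, the theorem follows. ∎
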